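\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\dd}{\,\mathsf{d}}
\allowdisplaybreaks
\begin{document}

\title{Timely Status Updates under Infinite-Variance Delay:\\
Optimal Growth of the Age and the Limits of Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends updates through a non-preemptive channel with i.i.d.\ delay $D$, and pays for the Age of Information (AoI) and for each sample. Existing sampling and learning rules assume at least $\E[D^2]<\infty$, since otherwise every policy has infinite long-run expected cost. We ask how slowly the cost can then be made to grow, and whether the best policy can be learned. For every law with infinite variance, the minimum expected cost over $[0,T]$ is asymptotic to $\int_0^T\sqrt{\E[\min\{D,s\}^2]}\dd s$. If the tail has index $\alpha\in(0,2)$, not knowing $T$ costs exactly the factor $\sqrt{\Gamma(\alpha/2)\Gamma(3-\alpha)/\Gamma(2-\alpha/2)}$. One online algorithm, given no delay statistics, attains this factor for every asymptotically Pareto tail of such an index, and is also asymptotically optimal for every law with finite variance. In contrast, no algorithm is within a finite factor for all regularly varying tails, even if $\alpha$ is known. With no assumption on the delay, the best attainable factor has order $T^{1/3}$.
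\end{abstract}

\section{Introduction}
A remote monitor is only useful if its data are recent. The Age of Information (AoI) \cite{kaul} records how old those data are. Its time average is very sensitive to long delays, because a packet that blocks the channel for time $D$ adds at least $D^2/2$ to the accumulated age. A delay law with a small mean can therefore make the long-run expected AoI infinite.

When the delay law is known, it pays to wait after a fast delivery \cite{yates,sun}. For i.i.d.\ delays with finite variance, the optimal rule waits until the age reaches a fixed threshold \cite{sun}. Heavy tails have also been studied in systems where a slow packet can be overtaken \cite{talak} or preempted \cite{li1,li2}. Neither remedy is available at a First-Come-First-Serve (FCFS) interface.

When the law is unknown, Tang \emph{et al.} \cite{source} learn the threshold by a Robbins--Monro iteration, following Neely's approach to renewal optimization \cite{neely}. They assume known bounds on the first two moments. For bounded delays they prove an optimality gap of $\mathcal O(\ln K/K)$ after $K$ samples, and this order is minimax optimal \cite{tang}. Online rules are also available for more general age penalties \cite{tsai} and for other queueing models \cite{inoue}. All of these results concern a finite optimal average cost. To our knowledge, neither the optimal performance nor its learnability has been determined for infinite variance.

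We keep the model and the expected-cost criterion of \cite{source} and remove the moment assumptions. The cost over a finite window is still finite, so policies can be compared by its growth. Our contributions are the following:
\begin{itemize}
\item We find the asymptotic minimum cost over a known window for every law with infinite variance (Theorem~\ref{thm:known}). We compute the exact price of not knowing the window for regularly varying tails. This price vanishes precisely when the delay is in the domain of attraction of the normal law (Theorem~\ref{thm:any}).
\item For Pareto-type tails of index below $2$, the projected rule of \cite{source} and the empirically optimal threshold both lose a power of $T$ (Corollary~\ref{cor:old}). We give an online algorithm that attains the optimal constant for these tails and for all laws with finite variance (Theorem~\ref{thm:online}).
\item We determine the exact minimax loss when the scale of the tail varies slowly between two bounds (Theorem~\ref{thm:minimax}), and the exact order of the loss over all delay laws (Theorem~\ref{thm:cube}).
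\end{itemize}
The algorithm extrapolates extreme quantiles, an idea of Pickands \cite{pickands} and Weissman \cite{weissman}. Learning a Pareto parameter to reach an optimal competitive constant also appears in optimal stopping \cite{kim}. Our learning converses build on the classical device of hiding mass in an unobserved tail \cite{bahadur}.

\section{Problem Formulation}
\subsection{System Model}
Packet $k$ is sampled at time $S_k$ and is delivered and acknowledged at time $S_k+D_k$. The sensor then waits for a time $W_k\in[0,\infty]$. Frame $k$ has length $L_k=D_k+W_k$, so $S_{k+1}=S_k+L_k$. We set $S_0=S_1=D_0=L_0=0$.

The delays $D_k\in[0,\infty)$, $k\ge1$, are i.i.d.\ with law $\sP$ and tail $\oF(x)=\Pr(D>x)$. Our only standing assumption is $\oF(0)>0$. Let $\mathcal F_k$ be generated by $D_1,\dots,D_k$ and an independent random seed. A \emph{policy} chooses each $W_k$ to be $\mathcal F_k$-measurable. A \emph{threshold policy} has $L_k=\max\{D_k,\theta_k\}$, where $\theta_k\geq0$ is $\mathcal F_{k-1}$-measurable.

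\subsection{Age of Information}
The age is $A(t)=t-\max\{S_k:S_k+D_k\le t\}$. Let $N(T)=\#\{k\ge1:S_k<T\}$, and let $C\ge0$ be the cost of one sample. The expected cost of policy $\pi$ over $[0,T]$ is
\[
J_\pi(T)=\E\left[\int_0^TA(t)\dd t+CN(T)\right].
\]
We drop the subscript when the policy is clear.

\subsection{Optimization Problem Formulation}
The objective in \cite{source} is $\limsup_TJ_\pi(T)/T$. If $\E[D^2]<\infty$, its minimum is $h^*=\gamma^*+\E[D]$. Here the optimal threshold $\gamma^*$ is the unique nonnegative root of
\begin{equation}\label{eq:root}
\gamma^2=2C+\E\left[((D-\gamma)^+)^2\right],
\end{equation}
which is the fixed-point equation of \cite{source} after completing the square. To include infinite variance, we normalize by the best cost for the given window.

\begin{pb}
Determine $V(T):=\inf_\pi J_\pi(T)$, where the policy may depend on $\sP$ and $T$. Then determine
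\[
\rho^*(\sP):=\inf_\pi\rho(\pi,\sP),\qquad
\rho(\pi,\sP):=\limsup_{T\to\infty}\frac{J_\pi(T)}{V(T)},
\]
and decide when $\rho^*(\sP)$ can be attained without knowing $\sP$.
\end{pb}

\section{Problem Resolution}
Subsection A bounds the cost frame by frame, and Subsection B treats a known law. The online algorithm is given in Subsection C. Subsection D contains its guarantee and the limits of learning.

\subsection{A Finite-Window Reformulation}
Write $x\wedge y=\min\{x,y\}$, and let $\sim$ mean that a ratio tends to one. Define
\[
\mu(x)=\E[D\wedge x],\quad m(x)=\E[(D\wedge x)^2],\quad g(x)=\sqrt{m(x)},\quad G(T)=\int_0^Tg(x)\dd x.
\]
The function $g$ is nondecreasing, while $g(x)/x$ is nonincreasing and tends to zero. Hence $Tg(T)/2\le G(T)\le Tg(T)$. The Cauchy--Schwarz inequality gives $\mu(x)\le y+g(x)\oF(y)^{1/2}$ for every $y\geq0$. Thus
\begin{equation}\label{eq:mu}
\E[D^2]=\infty\quad\Longrightarrow\quad\mu(x)=o(g(x)).
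\end{equation}
With $\zeta=\E[e^{-D}]<1$, every policy satisfies
\begin{equation}\label{eq:tailN}
\Pr(N(T)\ge k)\le e^T\zeta^{k-1},\qquad\text{and so}\qquad \E[N(T)^2]=\mathcal O(T^2).
\end{equation}

Fix $T$ and write $N=N(T)$. For $1\le k\le N$ put $r_k=T-S_k$, $\ell_k=L_k\wedge r_k$ and $d_k=D_k\wedge r_k$. Then $\sum_{k\le N}\ell_k=T$, and the usual area decomposition becomes
\begin{equation}\label{eq:area}
\int_0^TA(t)\dd t=\sum_{k\le N}\left(\tfrac12\ell_k^2+L_{k-1}d_k\right).
\end{equation}
Since $S_k$ is $\mathcal F_{k-1}$-measurable, $d_k$ and $d_k^2$ have conditional means $\mu(r_k)$ and $m(r_k)$. The cross terms in \eqref{eq:area} therefore have total expectation at most $T\mu(T)$. A threshold policy has $\ell_k^2\le(\theta_k\wedge r_k)^2+d_k^2$, which yields
\begin{equation}\label{eq:upper}
J(T)\le\E\sum_{k\le N}\left[\tfrac12(\theta_k\wedge r_k)^2+\tfrac12m(r_k)+C\right]+T\mu(T).
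\end{equation}
For any policy, keeping only $d_k^2/2$ for the frames that start before $T/2$ yields
\begin{equation}\label{eq:count}
J(T)\ge\tfrac12m(T/2)\,\E[N(T/2)].
\end{equation}
Thus the risk of blocking the channel acts as an extra sampling cost $m(r_k)/2$, which depends on the time remaining.

The next lemma is our main converse tool. For $u\in(0,\infty]$, let $\tau=\inf\{k:D_k>u\}$ and
\begin{equation}\label{eq:n}
n(t)=\E\left[\#\{1\le k\le\tau:S_k<t\}\right]=\sum_{k\ge1}\Pr(D_1,\dots,D_{k-1}\le u,\ S_k<t).
\end{equation}
For a fixed policy, $n$ depends only on the restriction of $\sP$ to $[0,u]$.

\begin{lemma}\label{lem:cells}
Let $M\geq1$ be an integer, $n_i=n(iT/M)-n((i-1)T/M)$ and $\Delta=n(T)\left(\mu(T)+T\oF(u)\right)$. Every policy satisfies
\[
J(T)\ge\frac12\sum_{i=1}^M\left[n_i\,m\!\left(T-\frac{iT}M\right)+\frac{((T/M-\Delta)^+)^2}{n_i+1}\right].
\]
\end{lemma}
\begin{IEEEproof}
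In \eqref{eq:area}, keep the frames $k\le N\wedge\tau$ and use $\ell_k^2\ge d_k^2+(\ell_k-d_k)^2$. Let $N_i$ count those that start in the cell $I_i=[(i-1)T/M,iT/M)$, so $\E[N_i]=n_i$. The event $\{k\le\tau,S_k\in I_i\}$ lies in $\mathcal F_{k-1}$. Hence the terms $d_k^2$ give the first part of the bound.

Call the intervals $[S_k+d_k,S_k+\ell_k)$, $k\le N\wedge\tau$, idle. The rest of $[0,T)$ has length at most $\sum_{k\le N\wedge\tau}d_k+T\mathbf 1\{\tau\le N\}$. Its expectation is at most $\Delta$, because $\Pr(\tau\le N)=n(T)\oF(u)$. So the idle length $Z_i$ in $I_i$ has mean at least $(T/M-\Delta)^+$.

At most $N_i+1$ idle intervals meet $I_i$, and cutting them at cell boundaries only reduces the sum of their squared lengths. Two applications of the Cauchy--Schwarz inequality give
\[
\E\sum_{k\le N\wedge\tau}(\ell_k-d_k)^2\ge\sum_i\E\frac{Z_i^2}{N_i+1}\ge\sum_i\frac{(\E Z_i)^2}{n_i+1},
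\]
which is the second part.
\end{IEEEproof}

\subsection{Optimal Offline Policies for a Known Law}
\begin{theorem}\label{thm:known}
If $\E[D^2]=\infty$, then $V(T)\sim G(T)$.
\end{theorem}

The corresponding policy uses the threshold $g(T-S_k)$ until shortly before $T$. It samples faster as the end of the window approaches, which is impossible when $T$ is unknown.

A positive measurable function $f$ is \emph{regularly varying} with index $p$ if $f(xT)/f(T)\to x^p$ for every $x>0$. It is \emph{slowly varying} if $p=0$. We use three standard facts \cite[Ch.~1]{bgt}. The convergence is uniform on compact subsets of $(0,\infty)$. We have $f(T)=T^{p+o(1)}$. If $p>-1$ and $f$ is integrable on bounded intervals, then $\int_0^Tf\sim Tf(T)/(p+1)$ (Karamata's theorem).

For $\alpha\in(0,2]$, put $\beta=1-\alpha/2$ and define $\rho_\alpha>0$ by
\begin{equation}\label{eq:rho}
\rho_\alpha^2=(1+\beta)\int_0^1x^{-\beta}(1-x)^{2\beta}\dd x=\frac{\Gamma(\alpha/2)\,\Gamma(3-\alpha)}{\Gamma(2-\alpha/2)}.
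\end{equation}
If $\oF$ is regularly varying with index $-\alpha\in(-2,0)$, then $m(x)=\int_0^x2t\oF(t)\dd t\sim x^2\oF(x)/\beta$. Part (a) below therefore covers all such tails.

\begin{theorem}\label{thm:any}
Let $\E[D^2]=\infty$.
\begin{itemize}
\item[(a)] If $m$ is regularly varying with index $2-\alpha$, where $\alpha\in(0,2]$, then $\rho^*(\sP)=\rho_\alpha$. This value is attained by the deterministic thresholds
\begin{equation}\label{eq:schedule}
\theta_k^*=\rho_\alpha\,g(s_k+1),\qquad s_1=0,\quad s_{k+1}=s_k+\theta_k^*.
\end{equation}
\item[(b)] With no regularity assumption, $\rho^*(\sP)=1$ if and only if $m$ is slowly varying.
\end{itemize}
\end{theorem}

Slow variation of the truncated second moment is the classical condition for $D$ to be in the domain of attraction of the normal law \cite[Sec.~XVII.5]{feller}.

We next examine two natural ways of learning a threshold. Let $\hat\gamma_n$ solve \eqref{eq:root} for the empirical law of $D_1,\dots,D_n$, with $\hat\gamma_0=0$.

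\begin{corollary}\label{cor:old}
Let $\oF(x)\sim cx^{-\alpha}$ with $c>0$ and $\alpha\in(0,2)$. Then $V(T)/T$ has order $T^{1-\alpha/2}$, whereas:
\begin{itemize}
\item[(a)] Every policy with uniformly bounded waiting times has $J(T)/T=\Omega(m(T)/\mu(T))$. This includes the algorithm of \cite{source} with any finite projection interval.
\item[(b)] The thresholds $\theta_k=\hat\gamma_{k-1}$ give $J(T)/T=\Omega\big(T^{1-\alpha^2/(2+\alpha)}\big)$.
\end{itemize}
\end{corollary}

Both bounds exceed the optimum by a power of $T$. For $1<\alpha<2$, the first is the square of the optimal order. These three results are proved in Appendices~\ref{app:known}--\ref{app:old}.

\subsection{Proposed Online Algorithm}
For $\oF(x)\sim cx^{-\alpha}$, the schedule \eqref{eq:schedule} takes about $T^{\alpha/2}$ samples by time $T$. The largest delay it typically sees has order $\sqrt T$, yet its threshold is determined by delays of order $T$. A learner must therefore extrapolate. Appendix~\ref{app:online} shows that
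\begin{equation}\label{eq:target}
\theta_k^*\sim\varphi(\alpha)\frac{(ck^2)^{1/\alpha}}k,\qquad
\varphi(\alpha):=\frac2\alpha\left(\frac{\alpha^2\rho_\alpha^2}{4-2\alpha}\right)^{1/\alpha}.
\end{equation}
Here $(ck^2)^{1/\alpha}$ is the level exceeded about once in $k^2$ packets. We estimate it from two lower quantiles.

The policy $\pi_{\rm on}$ starts with $\theta_1=\theta_2=0$. In frame $k=n+1\ge3$ it proceeds as follows:
\begin{itemize}
\item Let $q_1$ be the $\lceil n^{3/4}\rceil$-th largest and $q_2$ the $\lceil n^{1/2}\rceil$-th largest of $D_1,\dots,D_n$.
\item If $q_2>n^{1/4}$ and $q_2>n^{1/8}q_1>0$, declare the tail heavy and set
\[
\hat\alpha=\frac{\ln n}{4\ln(q_2/q_1)}\in(0,2),\qquad
\tilde\theta_k=\varphi(\hat\alpha)\frac{q_2^7}{n\,q_1^6}.
\]
Otherwise set $\tilde\theta_k=\hat\gamma_n$.
\item Put $\theta_k=\tilde\theta_k\wedge e^{(\ln k)^2}$ and wait for $W_k=(\theta_k-D_k)^+$.
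\end{itemize}
The only parameter supplied to the algorithm is $C$.

\subsection{Theoretic Analysis}
\begin{theorem}\label{thm:online}
We have $\rho(\pi_{\rm on},\sP)=\rho^*(\sP)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\E[D^2]<\infty$. Here $J_{\pi_{\rm on}}(T)\sim V(T)\sim h^*T$.
\item[(b)] $\oF(x)\sim cx^{-\alpha}$ for some $c>0$ and $\alpha\in(0,2)$. Here $\rho(\pi_{\rm on},\sP)=\rho_\alpha$.
\end{itemize}
\end{theorem}

Part (b) needs no rate for the convergence of $x^\alpha\oF(x)$. However, convergence cannot be weakened to slow variation. For $0<a\le b$, let $\mathcal R(\alpha,a,b)$ consist of the laws whose tail is regularly varying with index $-\alpha$ and satisfies $a\le\liminf x^\alpha\oF(x)\le\limsup x^\alpha\oF(x)\le b$. Each of them has $\rho^*(\sP)=\rho_\alpha$.

\begin{theorem}\label{thm:minimax}
For $\alpha\in(0,2)$,
\[
\min_\pi\ \sup_{\sP\in\mathcal R(\alpha,a,b)}\rho(\pi,\sP)=\rho_\alpha\cosh\left(\frac14\ln\frac ba\right),
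\]
and deterministic thresholds attain the minimum. Moreover, for every policy $\pi$ there is a law with regularly varying tail of index $-\alpha$ such that $\rho(\pi,\sP)=\infty$.
\end{theorem}

Finally, we drop all assumptions on the tail.

\begin{theorem}\label{thm:cube}
The thresholds $\theta_k=\sqrt k$ give $J(T)/V(T)=\mathcal O(T^{1/3})$ for every delay law. Conversely, for every policy there is a law with $\limsup_TT^{-1/3}J(T)/V(T)>0$.
\end{theorem}

Implied constants may depend on the law and on $C$. In both converses the bad law is fixed and does not change with $T$. The proofs are in Appendices~\ref{app:online}--\ref{app:cube}.

\section{Examples}
Table~\ref{tab} evaluates our formulas for $\oF(x)=x^{-\alpha}$, $x\ge1$. No simulation is involved, and the entries hold for every $C$. For $\alpha=3/2$ the mean delay is only $3$. Bounded waiting nevertheless incurs an average cost of order at least $\sqrt T$, while $\pi_{\rm on}$ is asymptotically within $9.5\%$ of a sensor that knows both $\sP$ and $T$.

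\begin{table}[h]
\centering
\caption{Asymptotic expected average cost under Pareto delay}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
$\alpha$&$V(T)/T$&$\rho(\pi_{\rm on},\sP)$&Empirical threshold&Bounded waiting\\\hline
$3/2$&$1.600\,T^{1/4}$&$1.095$&$\Omega(T^{5/14})$&$\Omega(T^{1/2})$\\
$1$&$0.943\,T^{1/2}$&$\sqrt2$&$\Omega(T^{2/3})$&$\Omega(T/\ln T)$\\
$1/2$&$0.660\,T^{3/4}$&$2.290$&$\Omega(T^{9/10})$&$\Omega(T)$
\end{tabular}
\end{table}

\section{Conclusions}
Under infinite-variance delay, the optimal average cost grows like the square root of the truncated second moment. For Pareto-type tails, ignorance of the window costs an explicit constant, and ignorance of the law costs nothing further to leading order. For general regularly varying tails, ignorance of the law can cost an unbounded factor. These conclusions concern the expected cost, which gives weight to delays that a typical run never meets. We have not treated pathwise criteria, rates of convergence in Theorem~\ref{thm:online}, or learning at the boundary $\alpha=2$.

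\appendices
\section{Proof of Theorem~\ref{thm:known}}\label{app:known}
\begin{IEEEproof}
\emph{Lower bound.} Let $\gamma(r)$ solve \eqref{eq:root} with $D$ replaced by $D\wedge r$. It is nondecreasing in $r$. For $k\le N$ and $\gamma=\gamma(r_k)$, the inequality $\ell_k\ge d_k$ gives
\[
\tfrac12\ell_k^2+C-\gamma\ell_k\ge\tfrac12\left[((d_k-\gamma)^+)^2-\gamma^2\right]+C.
\]
The right side has conditional mean zero given $\mathcal F_{k-1}$. It is bounded for fixed $T$, and $\E[N]<\infty$, so its sum over $k\le N$ has mean zero. The intervals $(r_k-\ell_k,r_k]$ partition $(0,T]$. Hence, for every law and policy,
\begin{equation}\label{eq:potential}
\E\sum_{k\le N}\left(\tfrac12\ell_k^2+C\right)\ge\E\sum_{k\le N}\gamma(r_k)\ell_k\ge\int_0^T\gamma(r)\dd r.
\end{equation}
Since $((x-\gamma)^+)^2\ge x^2-2\gamma x$ for $x\ge0$, we have $\gamma(r)^2+2\gamma(r)\mu(r)\ge m(r)$. Thus $\gamma(r)\ge g(r)-\mu(r)$, and \eqref{eq:mu} gives $V(T)\ge(1-o(1))G(T)$.

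\emph{Upper bound.} Fix $\delta\in(0,1)$. Choose $R$ such that $g(r)\le\delta r$ and $C\le\delta m(r)$ for $r\ge R$. Use $\theta_k=g(r_k)$ if $r_k\ge R$, and $\theta_k=\infty$ otherwise. A frame with $r_k\ge R$ contributes at most $(1+\delta)g(r_k)^2$ to \eqref{eq:upper}. It has $\ell_k\ge g(r_k)$, so
\[
\int_{r_k-\ell_k}^{r_k}g(r)\dd r\ge g(r_k)\,g((1-\delta)r_k)\ge(1-\delta)g(r_k)^2.
\]
At most one frame has $r_k<R$. Therefore $V(T)\le\frac{1+\delta}{1-\delta}G(T)+R^2+C+T\mu(T)$. Apply \eqref{eq:mu} and let $\delta\downarrow0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
We prove two lemmas in enough generality to serve Theorems~\ref{thm:online} and~\ref{thm:minimax} as well. Under the hypothesis of part (a), $g$ is regularly varying with index $\beta\in[0,1)$, and $G(T)\sim Tg(T)/(1+\beta)$.

\begin{lemma}\label{lem:robust}
Assume the hypotheses of Theorem~\ref{thm:any}(a). Consider a threshold policy with $\theta_k\le\kappa e^{(\ln k)^2}$ for a constant $\kappa$. Suppose that for each $\epsilon>0$ there is $\eta>0$ with $\Pr(|\theta_k/\theta_k^*-1|>\epsilon)\le e^{-\eta\sqrt k}$ for all large $k$. Then $J(T)\le(\rho_\alpha+o(1))G(T)$.
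\end{lemma}
\begin{IEEEproof}
Let $K(T)=\#\{k:s_k<T\}$. We have $s_k\to\infty$, and $s_{k+1}/s_k\to1$ because $g(x)=o(x)$. So $\rho_\alpha g(t+1)/\theta_k^*\to1$ uniformly for $t\in[s_k,s_{k+1}]$. Summing over these intervals and applying Karamata's theorem gives
\begin{equation}\label{eq:K}
K(T)\sim\int_0^T\frac{\dd t}{\rho_\alpha g(t+1)}\sim\frac{T}{(1-\beta)\rho_\alpha g(T)},\qquad
\sum_{k\le K(T)}(\theta_k^*)^2\sim\rho_\alpha G(T).
\end{equation}
Place mass $\rho_\alpha g(T)/T$ at each point $s_k/T<1$. By \eqref{eq:K}, these measures converge weakly to $x^{-\beta}\dd x$ on $[0,1]$. Let $\tilde m$ be nondecreasing and regularly varying with index $2\beta$. The ratio $\tilde m((1-x)T)/\tilde m(T)$ is at most one and tends to $(1-x)^{2\beta}$ uniformly on compact subsets of $[0,1)$. By \eqref{eq:rho},
\begin{equation}\label{eq:risk}
\sum_{k\le K(T)}\tilde m(T-s_k)\sim\frac{T\tilde m(T)}{\rho_\alpha g(T)}\cdot\frac{\rho_\alpha^2}{1+\beta}\sim\rho_\alpha G(T)\frac{\tilde m(T)}{m(T)}.
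\end{equation}

Fix $\epsilon\in(0,1)$. Let $\mathcal E$ be the event that $\theta_k\ge(1-\epsilon)\theta_k^*$ for all $k\ge K(\epsilon T)$. Since $K(\epsilon T)=T^{1-\beta+o(1)}$, the probability of $\mathcal E^c$ decays faster than every power of $T$. The sum in \eqref{eq:upper} is at most $(T^2+C)N$. By \eqref{eq:tailN} and the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ to its expectation.

On $\mathcal E$ we have $S_k\ge(1-\epsilon)s_k-\epsilon T$ for all $k$, because $s_{K(\epsilon T)}<\epsilon T$. Put $T'=T(1+\epsilon)/(1-\epsilon)$. On $\mathcal E$, every $k\le N$ then satisfies $0<r_k\le(1-\epsilon)(T'-s_k)$. Hence
\[
J(T)\le\sum_{k\le K(T')}\left[\tfrac12\E[\theta_k^2]+\tfrac12m(T'-s_k)+C\right]+T\mu(T)+o(1).
\]
The hypotheses imply $\E[\theta_k^2]\le(1+o(1))(\theta_k^*)^2$. Also $CK(T')+T\mu(T)=o(G(T))$. By \eqref{eq:K} and \eqref{eq:risk}, $J(T)\le(\rho_\alpha+o(1))G(T')$. Finally, $G(T')/G(T)\to\big(\frac{1+\epsilon}{1-\epsilon}\big)^{1+\beta}$, and $\epsilon$ is arbitrary.
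\end{IEEEproof}

\begin{lemma}\label{lem:two}
Fix a policy, $\alpha\in(0,2]$, constants $0<c_1\le c_2$, and a continuous function $g_0$ that is regularly varying with index $\beta$. Let $u_j\to\infty$ and $\mathcal T_j=[u_j^{3/2},u_j^{7/4}]$. Let the laws $\sP_{j,1},\sP_{j,2}$ agree on $[0,u_j]$ and give mass at most $u_j^{-\alpha+o(1)}$ to $(u_j,\infty)$. Suppose that for $\sigma=1,2$ and each $x\in(0,1]$, uniformly in $T\in\mathcal T_j$,
\[
\frac{m_{j,\sigma}(xT)}{g_0(T)^2}\to c_\sigma x^{2\beta},\qquad\frac{\mu_{j,\sigma}(T)}{g_0(T)}\to0,
\]
where the subscripts indicate the law. Then
\begin{equation}\label{eq:two}
\lambda:=\liminf_{j\to\infty}\ \max_{\sigma=1,2}\ \sup_{T\in\mathcal T_j}\frac{(1+\beta)J_{j,\sigma}(T)}{\sqrt{c_\sigma}\,Tg_0(T)}\ \ge\ \rho_\alpha\cosh\left(\frac14\ln\frac{c_2}{c_1}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume $\lambda<\infty$, and pass to a subsequence that attains the lower limit. Let $n^{(j)}$ be the function \eqref{eq:n} with $u=u_j$. It is the same under both laws. By \eqref{eq:count}, the functions $w_j(t)=n^{(j)}(t)g_0(t)/t$ are uniformly bounded on $[u_j^{3/2}/2,u_j^{7/4}/2]$ for large $j$.

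Let $\langle\cdot\rangle$ denote the average over $T\in[u_j^{1.6},u_j^{1.7}]$ with $\ln T$ uniformly distributed. Along a further subsequence, $\langle w_j(T)\rangle\to w\ge0$. Replacing $T$ by $xT$ shifts the range of $\ln T$ by a fixed amount, while the length of that range diverges. Thus $\langle w_j(xT)\rangle\to w$ too, and regular variation gives
\begin{equation}\label{eq:scale}
\left\langle n^{(j)}(xT)\,g_0(T)/T\right\rangle\to wx^{1-\beta},\qquad0\le x\le1.
\end{equation}

Apply Lemma~\ref{lem:cells} with $u=u_j$ and a fixed $M\ge2$. Uniformly on the averaging range,
\[
\frac\Delta T=\mathcal O\left(\frac{\mu_{j,\sigma}(T)}{g_0(T)}+\frac{T}{g_0(T)}u_j^{-\alpha+o(1)}\right)\le o(1)+u_j^{0.85\alpha-\alpha+o(1)}\to0,
\]
and $g_0(T)/T\to0$. Divide the bound of that lemma by $Tg_0(T)$ and average it, using Jensen's inequality for the reciprocal terms. With $p_i=(i/M)^{1-\beta}-((i-1)/M)^{1-\beta}$, \eqref{eq:scale} shows that $w>0$ and
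\[
\frac{\lambda\sqrt{c_\sigma}}{1+\beta}\ge\frac12\sum_{i=1}^{M-1}\left[c_\sigma wp_i\left(1-\frac iM\right)^{2\beta}+\frac1{M^2wp_i}\right].
\]
As $M\to\infty$, \eqref{eq:rho} gives $\sum_ip_i(1-i/M)^{2\beta}\to(1-\beta)\rho_\alpha^2/(1+\beta)$. By the mean value theorem, $p_i=(1-\beta)\xi_i^{-\beta}/M$ for some $\xi_i\in((i-1)/M,i/M)$. Hence $\sum_i1/(M^2p_i)\to1/((1-\beta)(1+\beta))$. With $v=(1-\beta)w$, we obtain
\[
\lambda\ge\frac12\left(\sqrt{c_\sigma}\rho_\alpha^2v+\frac1{\sqrt{c_\sigma}v}\right)=\rho_\alpha\cosh\ln\left(\sqrt{c_\sigma}\rho_\alpha v\right),\qquad\sigma=1,2.
\]
The two logarithms differ by $\frac12\ln(c_2/c_1)$, so one has absolute value at least $\frac14\ln(c_2/c_1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (a)]
By \eqref{eq:K}, $s_k$ and $\theta_k^*$ grow at most polynomially. So Lemma~\ref{lem:robust} applies to $\theta_k=\theta_k^*$. For the converse, apply Lemma~\ref{lem:two} with all laws equal to $\sP$, $c_1=c_2=1$ and $g_0=g$. Its hypotheses follow from regular variation, \eqref{eq:mu} and $\oF(u)\le m(u)/u^2$. Theorem~\ref{thm:known} turns the two bounds into $\rho^*(\sP)=\rho_\alpha$.
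\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Sufficiency follows from $\rho_2=1$. Conversely, let $\rho^*(\sP)=1$. Fix an even $M$ and a policy with $\rho(\pi,\sP)\le1+1/M$. By Theorem~\ref{thm:known} and \eqref{eq:count}, $\E[N(T)]=\mathcal O(T/g(T))$.

Apply Lemma~\ref{lem:cells} with $u=\infty$ to the windows $H=T$ and $H=2T$, using cells of width $T/M$ in both. Then $\Delta=o(T)$ by \eqref{eq:mu}. Put $z_i=M(n_i+1)/T$, which does not depend on $H$, and $g_{i,H}=g(H-iT/M)$. The lemma gives
\[
J(H)\ge(1-o(1))\frac TM\sum_{i<MH/T}g_{i,H}\cosh\ln(z_ig_{i,H})-M\,m(2T).
\]
Here $m(2T)=o(Tg(T))$. Monotonicity gives $\frac TM\sum_{i<MH/T}g_{i,H}\ge G(H)-\frac TMg(H)$. Moreover $J(H)\le(1+1/M+o(1))G(H)$, $G(H)\le4Tg(T)$ and $g(H)\le2g(T)$. For both values of $H$ it follows that
\begin{equation}\label{eq:slack}
\frac TM\sum_{i\le M/2}g_{i,H}\left[\cosh\ln(z_ig_{i,H})-1\right]\le\left(\frac6M+o(1)\right)Tg(T).
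\end{equation}
Let $y=\ln\big(g(3T/2)/g(T)\big)\ge0$. For $i\le M/2$ we have $g(T)/2\le g_{i,T}\le g(T)$ and $g_{i,2T}\ge g(3T/2)$. So $|\ln(z_ig_{i,H})|\ge y/2$ for at least one $H$. Adding the two instances of \eqref{eq:slack} yields $\cosh(y/2)-1\le48/M+o(1)$. Since $M$ is arbitrary, $g(3T/2)/g(T)\to1$. By monotonicity, $g$ and $m$ are slowly varying.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:old}}\label{app:old}
\begin{IEEEproof}
The order of $V$ follows from Theorem~\ref{thm:known}. If $W_k\le W_{\rm ub}$, then $T=\E\sum_{k\le N}\ell_k\le(W_{\rm ub}+\mu(T))\E[N(T)]$. Using this at $T/2$ in \eqref{eq:count} proves (a).

For (b), let $Q_k=\sum_{i\le k}D_i^2$. Equation \eqref{eq:root} gives $\hat\gamma_n\le\sqrt{2C}+\sqrt{Q_n/n}$. Together with $\sum_{i\le k}D_i\le\sqrt{kQ_k}$, this shows $S_{k+1}\le k\sqrt{2C}+3\sqrt{kQ_k}$. Also
\[
\Pr(Q_k\ge x^2)\le\E[Q_k\wedge x^2]/x^2\le k\,m(x)/x^2=\mathcal O(kx^{-\alpha}).
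\]
So there is a constant $\kappa$ such that $S_{k+1}\le\kappa k^{1/2+1/\alpha}$ with probability at least $1/2$, for every $k$. Thus $\E[N(T/2)]=\Omega(T^{2\alpha/(2+\alpha)})$, and \eqref{eq:count} proves (b).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
\begin{IEEEproof}[Proof of part (a)]
Finite variance implies $n\oF(n^{1/4})=o(\sqrt n)$. By the binomial Chernoff bound, the tail is declared heavy with probability at most $e^{-\sqrt n}$ for large $n$. The strong law, applied to \eqref{eq:root} on either side of $\gamma^*$, gives $\hat\gamma_n\to\gamma^*$ almost surely. The variables $\hat\gamma_n^2\le2C+\frac1n\sum_{i\le n}D_i^2$ are uniformly integrable. Since $\theta_k\le e^{(\ln k)^2}$, we conclude that $\E[(\theta_k-\gamma^*)^2]\to0$.

The relation $L_k=\max\{D_k,\theta_k\}$ implies $(L_k-\gamma^*)^2\le((D_k-\gamma^*)^+)^2+(\theta_k-\gamma^*)^2$. Only the last frame is truncated, and $(\ell_N-\gamma^*)^2\le(L_N-\gamma^*)^2+(\gamma^*)^2$. Hence
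\[
\sum_{k\le N}\left(\tfrac12\ell_k^2+C\right)\le\gamma^*T+\tfrac12(\gamma^*)^2+\tfrac12\sum_{k\le N}\left[((D_k-\gamma^*)^+)^2-(\gamma^*)^2+2C\right]+\tfrac12\sum_{k\le N}(\theta_k-\gamma^*)^2.
\]
The first sum on the right has mean zero by \eqref{eq:root} and Wald's identity. Split the second at $k=\kappa T$, with $\kappa$ a large constant. The early terms have total expectation $o(T)$. The others have total expectation $o(1)$, by \eqref{eq:tailN} and the cap on $\theta_k$. Adding the cross terms gives $J(T)\le h^*T+o(T)$.

For the converse, consider any policy and $0<R<T$. Let $k'$ be the last index with $S_{k'}\le T-R$. The cross terms with $k\le k'$ have expectation at least $\mu(R)\E[S_{k'}]$. We have $S_{k'}\ge T-R-\ell_{k'}$, and $\E[\ell_{k'}]\le\sqrt{2J(T)}$ by \eqref{eq:area}. With \eqref{eq:potential}, this gives
\[
J(T)+\mu(R)\sqrt{2J(T)}\ge\int_0^T\gamma(r)\dd r+\mu(R)(T-R).
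\]
The same inequality holds for the infimum $V(T)=\mathcal O(T)$. As $\gamma(r)\uparrow\gamma^*$, we get $\liminf V(T)/T\ge\gamma^*+\mu(R)$. Let $R\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Here $g(x)\sim\sqrt{c/\beta}\,x^\beta$. Inverting the first relation in \eqref{eq:K} gives
\[
s_k\sim\left(\frac{\alpha^2\rho_\alpha^2}{4-2\alpha}\,ck^2\right)^{1/\alpha},\qquad\theta_k^*\sim\frac{2s_k}{\alpha k},
\]
which proves \eqref{eq:target}.

Fix $\delta\in(0,1)$. For $i=1,2$, the number of the first $n$ delays exceeding $(1\pm\delta)(cn^{i/4})^{1/\alpha}$ is binomial. Its mean is asymptotic to $(1\pm\delta)^{-\alpha}n^{1-i/4}$. By Chernoff bounds, outside an event of probability $e^{-\Omega(\sqrt n)}$,
\[
1-\delta\le\frac{q_i}{(cn^{i/4})^{1/\alpha}}\le1+\delta,\qquad i=1,2.
\]
Suppose these inequalities hold and $n$ is large. Since $\alpha<2$, the tail is declared heavy. We have $\hat\alpha=\alpha+\mathcal O(1/\ln n)$, and the ratio of $q_2^7/q_1^6$ to $(cn^2)^{1/\alpha}$ lies between $(1-\delta)^7/(1+\delta)^6$ and $(1+\delta)^7/(1-\delta)^6$. Thus $\tilde\theta_k$ is polynomial in $k$, and the cap is inactive.

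The function $\varphi$ is continuous and $\delta$ is arbitrary, so the hypotheses of Lemma~\ref{lem:robust} hold. That lemma and Theorem~\ref{thm:known} give $\rho(\pi_{\rm on},\sP)\le\rho_\alpha$. Theorem~\ref{thm:any}(a) gives equality.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{IEEEproof}
\emph{Upper bound.} Use the schedule \eqref{eq:schedule} of a reference law with tail asymptotic to $\sqrt{ab}\,x^{-\alpha}$. Then $S_k\ge s_k$. For the true law, put $y(T)=g(T)/g_{\rm ref}(T)$. Since $m(T)\sim T^2\oF(T)/\beta$, we have $\limsup|\ln y(T)|\le\frac14\ln(b/a)$. Apply \eqref{eq:K} and \eqref{eq:risk} to the reference law, taking the true truncated second moment as $\tilde m$. Then \eqref{eq:upper} gives
\[
J(T)\le(1+o(1))\tfrac12\rho_\alpha G_{\rm ref}(T)\left(1+y(T)^2\right).
\]
Dividing by $V(T)\sim y(T)G_{\rm ref}(T)$ proves the upper bound.

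\emph{Lower bound.} Fix a policy. We construct a tail $\oF(x)=1\wedge(f(x)x^{-\alpha})$ with $a\le f\le b$. Take $u_1$ large, put $u_{j+1}=u_j^2$, and set $f=a$ on $(0,u_1]$.

Suppose $f$ is defined up to $u_j$. Let $c_1=a$ and $c_2=b$. For $\sigma=1,2$, continue $f$ by setting $f=c_\sigma$ on $[u_j^{5/4},\infty)$ and interpolating $\ln f$ linearly in $\ln x$ on $[u_j,u_j^{5/4}]$. The slope has absolute value at most $4\ln(b/a)/\ln u_j<\alpha$. Each continuation therefore defines a law $\sP_{j,\sigma}$. These laws satisfy
\[
m_{j,\sigma}(x)=\frac{c_\sigma}\beta x^{2\beta}+\mathcal O\big(u_j^{5\beta/2}\big)\quad(x\ge u_j^{5/4}),\qquad
\mu_{j,\sigma}(x)\le\int_0^x(1\wedge bt^{-\alpha})\dd t=o(x^\beta).
\]
So Lemma~\ref{lem:two} applies with $g_0(x)=x^\beta/\sqrt\beta$, whichever continuations were chosen earlier. Select $\sigma_j$ and $T_j\in\mathcal T_j$ whose normalized cost in \eqref{eq:two} is within $1/j$ of the supremum at stage $j$. Retain continuation $\sigma_j$ up to $u_{j+1}$.

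The slopes tend to zero, so the final $f$ is slowly varying and the final law $\sP$ belongs to $\mathcal R(\alpha,a,b)$. Both $J(T)$ and $m(T)$ depend only on the restriction of the law to $[0,T]$, since any longer delay outlasts the window. As $T_j<u_{j+1}$, their values at $T_j$ are the same under $\sP$ and $\sP_{j,\sigma_j}$. Theorem~\ref{thm:known} gives
\begin{equation}\label{eq:final}
V(T_j)\sim\frac{T_jg(T_j)}{1+\beta}\sim\frac{\sqrt{c_{\sigma_j}}\,T_jg_0(T_j)}{1+\beta}.
\end{equation}
The lower bound now follows from \eqref{eq:two}.

\emph{Unbounded ratio.} Repeat the construction with $a=1$, using a value $b_j$ in place of $b$ at stage $j$. Start with $b_1=1$. Set $b_{j+1}=b_j+1$ if the selected normalized cost is at least $b_j^{1/4}/4$, and $b_{j+1}=b_j$ otherwise. Since $b_j\le j$ and $\ln u_j=2^{j-1}\ln u_1$, the slopes stay below $\alpha$ in absolute value and tend to zero. The final tail is thus regularly varying. The error term in $m_{j,\sigma}$ gains a factor of at most $j$, so \eqref{eq:final} still holds.

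Suppose $b_j$ were eventually equal to some $b$. By Lemma~\ref{lem:two} and $\rho_\alpha\ge1$, the selected costs would have lower limit at least $b^{1/4}/2$. This would force another increase. Hence $b_j\to\infty$, the selected costs are unbounded, and $\rho(\pi,\sP)=\infty$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}
\begin{IEEEproof}
\emph{Upper bound.} With $\theta_k=\sqrt k$, we have $N(T)=\mathcal O(T^{2/3})$ surely. By \eqref{eq:upper}, $J(T)=\mathcal O(T^{4/3}+T^{2/3}m(T)+T\mu(T))$. Since $A(t)\le t$, also $J(T)=\mathcal O(T^2)$. Theorems~\ref{thm:known} and~\ref{thm:online}(a) give $V(T)=\Omega(Tg(T))$ for every law. Using $\mu\le g$,
\[
\frac{J(T)}{V(T)}=\mathcal O\left(1+\frac{T^{1/3}}{g(T)}+\min\left\{\frac{g(T)}{T^{1/3}},\frac T{g(T)}\right\}\right)=\mathcal O(T^{1/3}).
\]

\emph{Lower bound.} Fix a policy. Every bounded law has $V(T)=\mathcal O(T)$. We may therefore assume $J(T)=o(T^{4/3})$ for every bounded law, since otherwise we are done. By \eqref{eq:area} and the Cauchy--Schwarz inequality, $\int_0^TA\ge T^2/(2N(T))$. Thus $\Pr(N(T)<T^{2/3})\to0$ under every bounded law.

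Let $\sP_0$ be uniform on $[0,1]$, and let $K_0=2$. Given the bounded law $\sP_{j-1}$, choose an integer $K_j\ge2K_{j-1}$ and put $T_j=K_j^{3/2}$. Take $K_j$ so large that, under $\sP_{j-1}$,
\[
\Pr(N(T_j)\ge K_j)\ge\tfrac12,\qquad\E[D^2]\le K_j^2.
\]
Define $\sP_j=(1-K_j^{-1})\sP_{j-1}+K_j^{-1}\,\mathrm{Unif}[2T_j,3T_j]$. These laws converge in total variation to a law $\sP$. For every $j$,
\[
\sP=(1-\epsilon_j)\sP_{j-1}+\epsilon_j\mathsf Q_j,\qquad K_j^{-1}\le\epsilon_j\le2K_j^{-1},
\]
where $\mathsf Q_j$ is supported on $[2T_j,\infty)$. Under $\sP$ we get $4K_j^2\le m(2T_j)\le9K_j^2$. So $\sP$ has infinite variance, and Theorem~\ref{thm:known} gives $V(2T_j)=\mathcal O(T_j^{5/3})$.

Generate delays with law $\sP$ by drawing from $\sP_{j-1}$ and replacing each draw, independently with probability $\epsilon_j$, by one from $\mathsf Q_j$. With probability at least $\frac12(1-e^{-1})$, the unmodified run takes $K_j$ samples before $T_j$ and one of their delays is replaced. The two runs agree until the first replacement. That packet is thus sampled before $T_j$ and blocks the channel until at least $2T_j$. Consequently $J(2T_j)\ge\frac14(1-e^{-1})T_j^2$, and $J(2T_j)/V(2T_j)=\Omega(T_j^{1/3})$.
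\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yates} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{talak} R. Talak and E. Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601.
\bibitem{li1} A. Li, Y. \.Ince, and E. Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624.
\bibitem{li2} A. Li, Y. \.Ince, and E. Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378.
\bibitem{source} H. Tang, Y. Chen, J. Sun, J. Wang, and J. Song, ``Sending timely status updates through channel with random delay via online learning,'' in \emph{Proc. IEEE INFOCOM}, 2022, arXiv:2112.10400.
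\bibitem{neely} M. J. Neely, ``Fast learning for renewal optimization in online task scheduling,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{tang} H. Tang, Y. Chen, J. Wang, P. Yang, and L. Tassiulas, ``Age optimal sampling under unknown delay statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 2, 2023, arXiv:2202.13367.
\bibitem{tsai} C.-H. Tsai and C.-C. Wang, ``Distribution-oblivious online algorithms for age-of-information penalty minimization,'' \emph{IEEE/ACM Trans. Netw.}, vol. 31, 2023.
\bibitem{inoue} Y. Inoue, M. Mandjes, and L. Ravner, ``Structure-aware online optimization of the age of information with unknown system statistics,'' arXiv:2610.13142.
\bibitem{pickands} J. Pickands III, ``Statistical inference using extreme order statistics,'' \emph{Ann. Statist.}, vol. 3, 1975.
\bibitem{weissman} I. Weissman, ``Estimation of parameters and large quantiles based on the $k$ largest observations,'' \emph{J. Amer. Statist. Assoc.}, vol. 73, 1978.
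\bibitem{kim} J. Kim, A. Grebennikova, and V. Perchet, ``Asymptotically optimal learning for parametric prophet inequalities,'' arXiv:2606.26893.
\bibitem{bahadur} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.
\bibitem{bgt} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation}. Cambridge Univ. Press, 1987.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}
\end{document}
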